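# Better Measurement for Whom? Minimax Policy Learning with Repeated Measurements of Unobserved Heterogeneity

Claude

*Autonomous unpublished manuscript*

**Abstract.** A policymaker who targets a treatment on a latent trait must pay to measure it. Opocher (2026) shows that, when the proxy averages $t$ noisy measurements, the noise adds a term of order $t^{-1/2}$ to worst-case regret. I show that the same number of measurements, allocated unequally, reduces this term to order $t^{-1}\log t$ under the same assumptions on the population. A matching lower bound covers all adaptive collection plans and all assignment rules. When the experiment and the roll-out have separate measurement budgets, I find the minimax regret for the hardest policy class of each VC-dimension at least 16. With unbiased measurements and budget $B_0$, the optimal regret is of order $(\log B_0/B_0)^{1/3}$, whereas measuring everyone equally cannot beat $B_0^{-1/4}$.

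## 1 Introduction

The returns to a cash grant or a training course often depend on traits that no administrative record contains. A common remedy is to elicit the trait several times and average the answers. For instance, Hussam, Rigol, and Roth (2022) assess entrepreneurs through the rankings of their peers.

Opocher (2026) studies the regret of such targeting relative to an oracle that sees the trait. His main result (Theorem 3 there) bounds regret by a statistical term plus $M\kappa L_s\rho$, where $\rho$ bounds the proxy's root mean squared error. His Theorem 4 gives a lower bound of the same order in $n$ and $\rho$. For an average of $t$ measurements with bias $b_0$ and noise level $m_0$, one has $\rho=b_0+m_0/\sqrt t$, and the bound reads

$$
C\frac Mk\sqrt{\frac vn}+M\Big(\beta+\frac{\lambda}{\sqrt t}\Big),\qquad \beta:=\kappa L_sb_0,\quad \lambda:=\kappa L_sm_0. \tag{1}
$$

Here $n$ is the sample size, $v$ the VC-dimension of the policy class, $M$ the outcome range, and $k$ the overlap constant. The constants $\kappa$ and $L_s$ come from a margin and a Lipschitz condition. This bound leaves two questions open.

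First, is (1) the best that $n$ units and $t$ measurements per person can deliver?

It is not. If $t\ge\max\{2,\lambda^2\}$ is the *average* number of measurements per person, I show that the minimax regret is, up to universal constants,

$$
M\min\Big\{1,\ \sqrt{\frac{v}{kn}}+\beta+\frac{\lambda^2}{t}\log\frac{\mathrm e\,t}{\lambda^2}\Big\}. \tag{2}
$$

The upper bound holds for every policy class, and the lower bound already holds for threshold rules. Thus the noise term in (1) is squared, up to a logarithm that no plan can remove.

The optimal plan has two parts. In the experiment, the relevant decision boundary is not yet known. The plan measures a few randomly chosen units many times, and uses them to correct the estimated welfare of all rules at once. In the roll-out, the boundary is known, and the plan keeps measuring only those who appear close to it.

Second, how should a budget be divided between units and measurements?

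Opocher (2026) gives sufficient conditions for one design to dominate the others. I give an explicit division that is optimal up to constants among all adaptive plans. With unbiased measurements, the cost of regret $M\epsilon$ falls from order $\epsilon^{-4}$ to order $\epsilon^{-3}\log(1/\epsilon)$.

Section 1.1 discusses earlier work, and section 2 sets up the problem. Section 3 contains the regret bounds, section 4 solves the budget problem, and section 5 concludes. All proofs are in the Appendix.

### 1.1 Contribution to the Literature

The framework is that of statistical treatment choice (Manski, 2004; Kitagawa and Tetenov, 2018; Athey and Wager, 2021). The oracle benchmark, the assumptions, and the design question come from Opocher (2026). Loustau and Marteau (2015) study classification with errors in variables, and Liu and Ghassami (2026) study treatment choice when measurement error prevents identification. Both take the measurements as given. Cesa-Bianchi, Shalev-Shwartz, and Shamir (2011) use a random number of noisy copies of each example to learn with smooth losses.

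The experimental part of my plan uses multilevel Monte Carlo (Giles, 2008), with levels randomized as in Rhee and Glynn (2015). The closest result is Liu (2027). That paper uses the same geometric allocation to estimate a distribution of latent means in Wasserstein distance, and proves that $B^{-1/3}$ is the optimal rate with $B$ measurements. Policy learning needs control of a supremum over a VC class, and I show that its worst-case rate is slower by a factor $(\log B)^{1/3}$.

The roll-out follows the sequential sampling idea of Broadie, Du, and Moallemi (2011). For one known threshold, Giles and Haji-Ali (2019) obtain a misclassification rate of order $1/t$. They assume uniformly bounded standardized moments of order above two. The present model bounds only the population average of the variance, and I show that the exact order is then $t^{-1}\log t$.

Two of the lower bounds adapt familiar devices: a bump at an unknown location (as in Kleinberg, 2004), and a random set system (as in Komlós, Pach, and Woeginger, 1992). To my knowledge, the regret characterization and the necessity of both logarithms are new.

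## 2 Formal Setting, Definitions, and Main Assumptions

**Data Generating Process.** Unit $i$ has covariates $X_i$, a latent trait $A_i\in\mathbb R$, potential outcomes $Y_i(0),Y_i(1)$, and treatment $D_i\in\{0,1\}$. Write $Y_i=Y_i(D_i)$ and $\tau_i=Y_i(1)-Y_i(0)$. The $j$-th measurement of the unit, if requested, is $Z_{ij}=A_i+U_{ij}$. The mean of the first $m$ measurements is $\hat A_i(m)$. Units are i.i.d., and I drop the index for a new individual.

**Policy Rules and Collection Plans.** The policy class consists of the rules $G_\theta(x,a)=\mathbf 1\{s_\theta(x,a)\ge0\}$, $\theta\in\Theta$. The usual measurability conditions for suprema are maintained.

**Definition 1.** An *$(n,t,t')$-plan* has two phases.

1. *Experiment.* The plan observes $(Y_i,X_i,D_i)_{i\le n}$ and requests measurements of these units, at most $nt$ in expectation.
2. *Roll-out.* The plan observes the covariates of a new individual and requests measurements, at most $t'$ in expectation. It then makes a decision $\hat G\in\{0,1\}$.

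Every request and decision may depend on everything observed so far and on external randomization. The budgets must hold under every admissible distribution. A plan is *uniform* if it takes exactly $t$ measurements of every person in both phases.

The augmented designs of Opocher (2026, Example 6 and Definition 1) are uniform plans.

**Welfare.** A decision $G$ yields welfare $W(G)=\mathbb E[Y(0)+\tau G]$. The regret of a plan is

$$
R=\sup_\theta W(G_\theta(X,A))-W(\hat G),
$$

where the last expectation includes the experiment.

### 2.1 Main Assumptions

**Assumption 1 (Experiment).**

1. **Bounded Outcomes:** $|Y_i(d)|\le M/2$.
2. **Random Assignment:** $(Y_i(0),Y_i(1),(Z_{ij})_j)\perp D_i\mid X_i$.
3. **Overlap:** the propensity score $e(x)$ is known and lies in $[k,1-k]$, where $0<k<1/2$.

**Assumption 2 (Measurements).** There is an unobserved variable $H_i$ such that:

1. **Independence:** $(H_i,(U_{ij})_j)\perp A_i\mid X_i$.
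2. **Moments:** given $(X_i,H_i)$, the errors $U_{ij}$ are independent, with common mean $b_i$ and variance $\sigma_i^2$. Moreover, $\mathbb Eb_i^2\le b_0^2$ and $\mathbb E\sigma_i^2\le m_0^2$.

With $H_i$ constant, this is the repeated-measurement model of Opocher (2026, Example 6). With $U_{ij}=H_i$, $b_0=\rho$, and $m_0=0$, it is the general proxy model of his Theorem 3. The upper bounds below cover both. The lower bounds use only constant $H_i$.

**Assumption 3 (Policy class).**

1. **VC Class:** the rules have VC-dimension at most $v$, with $v\ge1$.
2. **Margin:** $\mathbb P(|s_\theta(X,A)|<u\mid X)\le\kappa u$ for all $\theta$ and $u\ge0$.
3. **Lipschitz Scores:** $|s_\theta(x,a)-s_\theta(x,a')|\le L_s|a-a'|$.

**Example 1 (Threshold class).** Let $x\in[0,v)$, call $\lfloor x\rfloor$ the stratum, and set $s_\theta(x,a)=L_s(a-\theta_{\lfloor x\rfloor})$ for $\theta\in\mathbb R^v$. This is a linear eligibility score with stratum dummies. Its VC-dimension is $v$.

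For a given policy class, let $\mathcal P$ contain the distributions satisfying Assumptions 1–3. Let $V(n,t,t')$ be the infimum of $\sup_{\mathcal P}R$ over all plans, and $V^{\rm unif}(n,t)$ the infimum over uniform plans. The constants in the assumptions are known to the policymaker. Define $\beta$ and $\lambda$ as in (1), and

$$
\psi(y)=y\log(\mathrm e/y)\ \text{ for }0<y\le1,\qquad \psi(0)=0,\qquad \psi(y)=1\ \text{ for }y>1.
$$

This function is nondecreasing and satisfies $\psi(y)\le2\sqrt y$. Throughout, $c$ and $C$ are positive universal constants.

## 3 Learning Policies with Repeated Measurements

Section 3.1 records the benchmark for uniform plans, section 3.2 improves on it, and section 3.3 compares the two.

### 3.1 Performance when Measuring Everyone Equally

**Proposition 1 (Uniform plans).** *For every policy class and integer $t\ge1$,*

$$
V^{\rm unif}(n,t)\le CM\min\Big\{1,\sqrt{\frac v{kn}}+\beta+\frac\lambda{\sqrt t}\Big\}.
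$$

*For the threshold class, the reverse inequality holds with $c$ in place of $C$.*

This is essentially Theorems 3 and 4 of Opocher (2026), except that the plan may use all $t$ measurements and not only their mean. Replacing $1/k$ by $1/\sqrt k$ is a standard variance calculation. It implies that the constant in his Theorem 4 must depend on $k$.

### 3.2 Performance when Measuring Selectively

Define

$$
w_i=\frac{D_i}{e(X_i)}+\frac{1-D_i}{1-e(X_i)},\qquad \Gamma_i=(2D_i-1)w_iY_i,\qquad G_{il}(\theta)=G_\theta(X_i,\hat A_i(4^l)).
$$

**Algorithm 1 (Experiment).**

1. Set $\epsilon=\beta+\psi(v\lambda^2/(nt))^{1/3}$. Let $J\ge0$ be the least integer with $\lambda2^{-J}\le\epsilon$.
2. For $1\le l\le J$, set $\pi_l=\frac t{32}4^{-l}2^{-(J-l)/2}$ and $p_{il}=\min\{1,w_i\pi_l\}$.
3. Draw independent uniforms $O_i$ on $[0,1]$. Set $I_{i0}=1$, $I_{il}=\mathbf 1\{O_i\le p_{il}\}$, and $N_i=\max\{4^l:I_{il}=1\}$.
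4. If $\sum_iN_i>nt$, abort and return any $\hat\theta$. Otherwise measure unit $i$ exactly $N_i$ times, and return a maximizer $\hat\theta$ of

$$
\hat Q(\theta)=\frac1n\sum_{i=1}^n\Gamma_i\Big[G_{i0}(\theta)+\sum_{l=1}^J\frac{I_{il}}{p_{il}}\big(G_{il}(\theta)-G_{i,l-1}(\theta)\big)\Big].
$$

**Algorithm 2 (Roll-out).**

1. Set $\delta=\beta+100\,\psi(\lambda^2/t')$. If $\delta\ge1$, let $K=0$. Otherwise let $K\ge0$ be the least integer with $\lambda2^{-K}\le\delta$.
2. At stage $0$, take one measurement and call it both $\hat A_0'$ and $\hat A_0''$. At stage $j\ge1$, take two fresh batches of $4^j$ measurements, with means $\hat A_j'$ and $\hat A_j''$.
3. For $j<K$, let $r_j=\lambda^2/(\delta4^j)$. Stop if $\kappa s_{\hat\theta}(X,\hat A_j')$ and $\kappa s_{\hat\theta}(X,\hat A_j'')$ are both above $r_j$ or both below $-r_j$. Always stop at stage $K$.
4. On stopping at stage $j$, assign $\hat G=G_{\hat\theta}(X,\hat A_j')$.

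Algorithm 1 never exceeds its budget. Its measurement schedule does not use outcomes, so it can be carried out at baseline once assignments are drawn.

**Theorem 1 (Regret bound for selective measurement).** *Let $t,t'\ge2$. For every policy class, Algorithms 1 and 2 form an $(n,t,t')$-plan with*

$$
\sup_{\mathcal P}R\le CM\Big[\sqrt{\frac v{kn}}+\beta+\psi\Big(\frac{v\lambda^2}{nt}\Big)^{1/3}+\psi\Big(\frac{\lambda^2}{t'}\Big)\Big]. \tag{3}
$$

The first term is sampling error. The second is persistent measurement error, which repetition cannot remove. The third and fourth are the costs of noise in the experiment and in the roll-out.

The final decision applies a rule from the original class to a proxy. However, the precision of that proxy depends on the person's distance from the boundary. Its error is therefore not independent of $A$, which is why the lower bound of Opocher (2026) does not apply to it.

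**Theorem 2 (Minimax lower bound for all plans).** *For the threshold class and all $t,t'\ge1$,*

$$
V(n,t,t')\ge cM\min\Big\{1,\ \sqrt{\frac v{kn}}+\beta+\Big(\frac{v\lambda^2}{nt}\Big)^{1/3}+\psi\Big(\frac{\lambda^2}{t'}\Big)\Big\}.
$$

This matches (3) except for the logarithm in the third term. That logarithm is also necessary in the worst case.

**Theorem 3 (Minimax lower bound for the hardest class).** *For every $v\ge16$ and every $n,t,\kappa,L_s,m_0$, there is a class of $L_s$-Lipschitz scores whose rules have VC-dimension at most $v$ and for which, for all $t'$,*

$$
V(n,t,t')\ge cM\,\psi\Big(\frac{v\lambda^2}{nt}\Big)^{1/3}.
$$

*The bound holds with known, homoskedastic Gaussian errors.*

Hence, for $v\ge16$, the supremum of $V(n,t,t')$ over policy classes has the order of (3), truncated at $M$. I do not settle whether the logarithm in the third term is needed for thresholds or for $v<16$. This does not affect the case $t'=t$.

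The logarithm in the fourth term is due to unequal noise levels across people.

**Proposition 2 (Bounded noise levels).** *Restrict $\mathcal P$ to distributions with $\sigma_i\le m_0$ almost surely. Then Theorems 1–3 hold with $\psi(\lambda^2/t')$ replaced by $\min\{1,\lambda^2/t'\}$, after retuning $\delta$ and $r_j$ in Algorithm 2.*

### 3.3 Minimax Comparison Between Uniform and Selective Plans

Setting $t'=t$ gives a selective plan the same resources as a uniform one.

**Corollary 1 (Minimax regret at equal cost).** *Let $t\ge2$. For every policy class,*

$$
V(n,t,t)\le CM\min\Big\{1,\sqrt{\frac v{kn}}+\beta+\psi\Big(\frac{\lambda^2}t\Big)\Big\}.
$$

*For the threshold class of any dimension $v\ge1$, the reverse inequality holds with $c$ in place of $C$.*

Since $\psi(y)\le2\sqrt y$, this bound is never of larger order than (1). It is of strictly smaller order than $V^{\rm unif}$ whenever $\lambda/\sqrt t\to0$ and the other two terms are $o(\lambda/\sqrt t)$. When $m_0=0$, repetition carries no information and the two rates coincide.

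## 4 Optimal Data Collections

Let a unit cost $c_n>0$ and a measurement cost $c_t>0$. A pair $(n,t)$ with $t\ge1$ is feasible if $n(c_n+c_tt)\le B_0$. As in Opocher (2026), the budget pays for the experiment, and the roll-out has the same measurement intensity $t$. Put

$$
u=\frac v{kB_0},\qquad z=uc_t\lambda^2,\qquad r(B_0)=\beta+\sqrt{u(c_n+c_t)}+\psi(z)^{1/3}.
$$

**Proposition 3 (Optimal division of the budget).** *Suppose $\lambda>0$ and $r(B_0)\le1/2$.*

1. *For every policy class, Algorithms 1 and 2 have regret at most $CMr(B_0)$ when run with*
$$
t'=t=t^*:=\max\Big\{2,\frac{\psi(z)^{2/3}}{uc_t}\Big\},\qquad n=n^*:=\Big\lfloor\frac{B_0}{c_n+c_tt^*}\Big\rfloor.
$$
2. *For the threshold class, every feasible pair has $V(n,t,t)\ge cMr(B_0)$. If $t$ is an integer, it also has $V^{\rm unif}(n,t)\ge cMz^{1/4}$.*

With $b_0=0$ and the other constants fixed, the optimal regret is of order $(\log B_0/B_0)^{1/3}$. Up to logarithms, the plan buys $B_0^{2/3}$ units and $B_0^{1/3}$ measurements per unit. The best uniform plan buys of order $B_0^{1/2}$ of each. Selective measurement thus moves the optimal design toward larger samples.

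## 5 Conclusions

When a latent trait can be measured repeatedly, the rate $t^{-1/2}$ is a consequence of measuring everyone equally. The minimax contribution of noise is of order $t^{-1}\log t$. A multilevel experiment followed by a sequential roll-out attains it.

These gains require that some people can be measured many more times than the average, and I have not optimized the constants. The results therefore do not quantify the gains in applications with only a handful of available raters.

## Appendix: Formal Proofs

Multiply the trait and the measurements by $\kappa L_s$, and replace the score by $\kappa s_\theta(x,a/(\kappa L_s))$. This leaves the problem unchanged. So I assume $\kappa=L_s=1$, $b_0=\beta$, and $m_0=\lambda$. Regret never exceeds $M$.

### A.1 Upper Bounds

**Lemma A1.** *If $T\ge0$ is a function of $(X,H,(U_j)_j)$, then $\mathbb P(|s_\theta(X,A)|\le T)\le\mathbb ET$ for each $\theta$. In particular,*

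$$
\mathbb P\big(G_\theta(X,\hat A(m))\ne G_\theta(X,A)\big)\le\beta+\lambda/\sqrt m. \tag{A1}
$$

*Proof.* This is the argument in Theorem 3 of Opocher (2026). By taking limits, the margin condition also holds for the event $\{|s_\theta|\le u\}$. Condition on $(X,T)$ and use $T\perp A\mid X$. For (A1), disagreement implies $|s_\theta(X,A)|\le|\hat A(m)-A|$, whose mean is at most $\beta+\lambda/\sqrt m$. ∎

**Lemma A2.** *Let $(\zeta,S,S')$ be a random vector with $|\zeta|\le B$ and $\mathbb E\zeta^2\le\Sigma$. Let $f_\theta=\zeta\,(G_\theta(S)-G_\theta(S'))$ for all $\theta$, or $f_\theta=\zeta G_\theta(S)$ for all $\theta$. Suppose $\sup_\theta\mathbb Ef_\theta^2\le\gamma\Sigma$ with $0<\gamma\le1$. Then the mean $\mathbb E_n$ over $n$ i.i.d. copies satisfies*

$$
\mathbb E\sup_\theta|\mathbb E_nf_\theta-\mathbb Ef_\theta|\le C\sqrt{\frac{\gamma\Sigma v\log(\mathrm e/\gamma)}n}+C\frac{Bv\log(\mathrm e/\gamma)}n.
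$$

*Proof.* I use Corollary 5.1 of Chernozhukov, Chetverikov, and Kato (2014). It applies to a class with envelope $F$ whose $L_2(Q)$ covering numbers at radius $\varepsilon\|F\|_{Q,2}$ are at most $(a/\varepsilon)^d$, for all finitely supported $Q$ and $0<\varepsilon\le1$, where $a\ge\mathrm e$ and $d\ge1$. If $\sup\mathbb Ef^2\le s^2\le\mathbb EF^2$ and $\Lambda=\log(a\|F\|_2/s)$, it bounds the expected supremum by

$$
C\big(s\sqrt{d\Lambda/n}+\|F\|_\infty d\Lambda/n\big).
$$

Take $F=|\zeta|$. Let $Q'$ be the average of the laws of $S$ and $S'$ under $Q$ reweighted by $\zeta^2$. Then

$$
\|f_\theta-f_{\theta'}\|_{Q,2}\le2\|F\|_{Q,2}\|G_\theta-G_{\theta'}\|_{Q',2}.
$$

By Haussler (1995), the rules have $L_2(Q')$ covering numbers at most $(C/\varepsilon)^{2v}$. Apply the corollary with $d=2v$ and $s^2=\min\{\gamma\Sigma,\mathbb E\zeta^2\}$, for which $\|F\|_2/s\le\gamma^{-1/2}$. ∎

**Proof of Theorem 1.** Let $Q(\theta)=\mathbb E[\tau G_\theta(X,A)]$. Then

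$$
R\le\underbrace{\mathbb E\big[\sup_\theta Q(\theta)-Q(\hat\theta)\big]}_{I}+M\underbrace{\mathbb P\big(\hat G\ne G_{\hat\theta}(X,A)\big)}_{II}.
$$

***Bounding term I.*** I show that $I\le CM(\sqrt{v/(kn)}+\epsilon)$. We may assume $\epsilon<1$ and $v\le kn$. Write $\Delta_{il}=G_{il}-G_{i,l-1}$ and $\zeta_{il}=\Gamma_i(I_{il}/p_{il}-1)$. Telescoping gives

$$
\hat Q(\theta)=\mathbb E_n[\Gamma_iG_{iJ}(\theta)]+\sum_{l=1}^J\mathbb E_n[\zeta_{il}\Delta_{il}(\theta)]. \tag{A2}
$$

The first term has mean $\mathbb E[\tau_iG_{iJ}(\theta)]$, which is within $2M\epsilon$ of $Q(\theta)$ by (A1). Also $|\Gamma_i|\le M/(2k)$ and $\mathbb E\Gamma_i^2\le M^2/(2k)$. Lemma A2 with $\gamma=1$ bounds the expected uniform deviation of this term by $CM\sqrt{v/(kn)}$. If $J=0$, the algorithm never aborts and the claim follows.

Suppose $J\ge1$, and put $y=v\lambda^2/(nt)$. Since $1>\epsilon^3\ge\psi(y)\ge y$ and $J$ is minimal,

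$$
y\log(\mathrm e/\epsilon)\le\epsilon^3,\qquad \epsilon/2<\lambda2^{-J}\le\epsilon. \tag{A3}
$$

Fix $1\le l\le J$. Conditional on the unit, $\zeta_{il}$ has mean zero. It vanishes if $p_{il}=1$, and otherwise $p_{il}=w_i\pi_l$. Since $|\Gamma_i|\le Mw_i/2$,

$$
|\zeta_{il}|\le\frac M{2\pi_l},\qquad \mathbb E[\zeta_{il}^2\mid\text{unit }i]\le\frac{M^2w_i}{4\pi_l}.
$$

Assumption 1 gives $\mathbb E[w_i\mid X_i,(Z_{ij})_j]=2$. By (A1) and $\beta\le\epsilon$,

$$
\mathbb P(\Delta_{il}(\theta)\ne0)\le2\beta+3\lambda2^{-l}\le5\epsilon2^{J-l}.
$$

So Lemma A2 applies with $B=M/(2\pi_l)$, $\Sigma=M^2/(2\pi_l)$, and $\gamma=\min\{1,5\epsilon2^{J-l}\}\ge\epsilon$. By (A3),

$$
\frac{v\log(\mathrm e/\epsilon)}{n\pi_l}=\frac{32\,v\,4^J\log(\mathrm e/\epsilon)}{nt}\,2^{-3(J-l)/2}\le128\,\epsilon\,2^{-3(J-l)/2}.
$$

The $l$-th term of (A2) therefore has expected supremum norm at most $CM\epsilon2^{-(J-l)/4}$. Summing over $l$,

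$$
\mathbb E\sup_\theta|\hat Q(\theta)-Q(\theta)|\le CM\big(\sqrt{v/(kn)}+\epsilon\big).
$$

A maximizer of $\hat Q$ loses at most twice this amount.

It remains to bound the probability of aborting. We have $0\le N_i-1\le4^J$ and $\mathbb E[N_i-1]\le\sum_l2\pi_l4^l\le t/4$. Because $t\ge2$, aborting requires $\sum_i(N_i-1)>nt/2$. By Chebyshev's inequality and (A3), this has probability at most

$$
4^{J+1}/(nt)\le16y/\epsilon^2\le16\epsilon.
$$

Aborting thus adds at most $16M\epsilon$ to term I.

***Bounding term II.*** Condition on $\hat\theta$ and write $s=s_{\hat\theta}(X,A)$. If $K=0$, one measurement is taken and $II\le\min\{1,\beta+\lambda\}\le2\delta$.

Let $K\ge1$. Put $\delta_j=\lambda2^{-j}$ and $h=\lambda^2/\delta$, so that $r_j=h4^{-j}$. Write $\hat A_j'=A+b+e_j'$ and $\hat A_j''=A+b+e_j''$, and set $E_j=\min\{|e_j'|,|e_j''|\}$. These variables are defined whether or not stage $j$ is reached.

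Suppose the algorithm stops at $j<K$ with a decision different from $G_{\hat\theta}(X,A)$. Then both observed scores differ from $s$ by at least $|s|+r_j$, so $|s|+r_j\le|b|+E_j$. A wrong decision at stage $K$ implies $|s|\le|b|+|e_K'|$. Hence any wrong decision implies

$$
|s|\le|b|+|e_K'|+\sum_{j<K}(E_j-r_j)_+.
$$

By Lemma A1,

$$
II\le\beta+\delta+\sum_{j<K}\mathbb E(E_j-r_j)_+. \tag{A4}
$$

Condition also on $(X,H)$. Stage $0$ contributes at most $\sigma^2/(4h)$, because $(a-h)_+\le a^2/(4h)$. For $j\ge1$ the two batches are independent, so $\mathbb P(E_j>a)\le(\sigma^24^{-j}/a^2)^2$. Integrating, and also using $\mathbb EE_j\le\sigma2^{-j}$,

$$
\mathbb E[(E_j-r_j)_+\mid X,H]\le\min\Big\{\sigma2^{-j},\frac{\sigma^416^{-j}}{3r_j^3}\Big\}. \tag{A5}
$$

If $\sigma>0$, the right side equals $(\sigma^2/h)\min\{a_j^{-1},a_j^2/3\}$, where $a_j=\sigma2^j/h$. These minima sum to at most $2$ over $a_j\ge1$, and to at most $4/9$ over $a_j<1$. The sum in (A4) is therefore at most $3\mathbb E\sigma^2/h\le3\delta$. Hence $II\le5\delta$.

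***Checking the roll-out budget.*** For $j<K$ we have $r_j\ge\delta_j>\delta\ge\beta$. Continuing past stage $j$ requires $|s|\le r_j+|b|+|e_j'|+|e_j''|$. By Lemma A1, this has probability at most $4r_j$. The number $N$ of measurements therefore satisfies

$$
\mathbb EN\le1+8\sum_{j<K}4^j\min\{1,4r_j\}. \tag{A6}
$$

Each summand equals $\min\{4^j,4h\}$. Those with $4^j\le4h$ total at most $16h/3$. The others have $4h<4^j<h/\delta$, so there are at most $\log_4(1/\delta)$ of them. Thus $\mathbb EN\le1+43h\log(\mathrm e/\delta)$.

Finally, $1>\delta\ge100\psi(\lambda^2/t')\ge\lambda^2/t'$ gives $h\log(\mathrm e/\delta)\le t'/100$. So $\mathbb EN\le1+t'/2\le t'$. ∎

### A.2 Lower Bounds

Giving a plan extra information can only lower the minimax regret. The first lemma limits what adaptive Gaussian measurements reveal.

**Lemma A3.** *Given some side information, let $(\xi_\omega)$ be finitely many independent uniform signs. An observer sequentially selects indices $\omega$ and sees $\eta\xi_\omega$ plus fresh standard normal noise. The observer stops after $T$ observations, where $\mathbb ET<\infty$. Given the final record, the signs are independent, and their conditional means $\mu_\omega$ satisfy*

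$$
\mathbb E\sum_\omega\mu_\omega^2\le2\eta^2\,\mathbb ET.
$$

*Proof.* The likelihood factorizes over $\omega$, whatever the selection and stopping rules. So the posterior is a product, and $\mu_\omega=\tanh(\eta\Sigma_\omega)$, where $\Sigma_\omega$ is the sum of the observations of index $\omega$.

The vector $\mu$ is a bounded martingale started at zero, and each step changes one coordinate. The next observation has conditional variance at most $1+\eta^2$, and $\tanh$ is 1-Lipschitz. The increment therefore has conditional variance at most $\min\{1,\eta^2(1+\eta^2)\}\le2\eta^2$. Sum over steps and use bounded convergence. ∎

In a *sign model*, $e(x)=1/2$ and $Y(1)=-Y(0)=MS/2$ with $S\in\{-1,1\}$. Then $\tau=MS$, and the experiment reveals each $S_i$. Unless stated otherwise, $A$ is uniform on $[-1,1]$ and independent of $X$. The threshold class then satisfies the margin condition. If $S=\operatorname{sign}A$, regret is $M$ times the probability of misclassifying the sign of $A$.

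The next lemma hides a person's noise law inside the covariates.

**Lemma A4.** *Fix finitely many error laws $F_j$ with probabilities $f_j$. Suppose their average squared mean is at most $\beta^2$ and their average variance is at most $\lambda^2$. Consider one person whose errors are i.i.d. from $F_j$, where the type $j\sim f$ is unobserved and independent of $A$. Let $\alpha\ge0$, and suppose every deterministic sequential rule satisfies*

$$
\mathbb P(\text{wrong sign})+\alpha\,\mathbb EN\ge\Lambda.
$$

*Then $V(n,t,t')\ge M(\Lambda-\alpha t')$ for the threshold class.*

*Proof.* Take $X$ uniform on $[0,1)$ and $S=\operatorname{sign}A$. Let $\chi$ map $[0,1)$ to types, with $\chi^{-1}(j)$ of length $f_j$. For $\zeta\in[0,1)^m$, give covariate value $x$ the type $\chi(mx+\zeta_{\lfloor mx\rfloor}\bmod1)$. For every $\zeta$ the type frequencies are exactly $f$. So the distribution belongs to $\mathcal P$, with $H$ constant.

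Draw $\zeta$ uniformly. With probability at least $1-n/m$, no experimental unit shares the new person's value of $\lfloor mX\rfloor$. On that event, condition on the experiment, on $X$, and on the plan's randomization. The new person's type still has law $f$ and is independent of $A$, and the plan is a deterministic sequential rule.

The misclassification probability, averaged over $\zeta$, is therefore at least $(1-n/m)\Lambda-\alpha t'$. Let $m\to\infty$. ∎

**Proof of Theorem 2.** I prove a lower bound for each of the four terms, truncated at one. Their maximum gives the result. In Steps 3 and 4, assume $\lambda>0$.

***Step 1: Sampling error.*** Take $U=0$, $X$ uniform on $[0,v)$, $e(x)=k$, and $Y(0)=0$. In stratum $x$, let $Y(1)=\pm M/2$ have mean $M\gamma\xi_x/2$, independently of $A$. Here the $\xi_x$ are independent uniform signs, and $\gamma=\frac14\min\{1,\sqrt{v/(kn)}\}$.

Flipping one sign changes the law of the sample by a Kullback–Leibler divergence of

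$$
\frac{nk}v\,\gamma\log\frac{1+\gamma}{1-\gamma}\le\frac{4nk\gamma^2}v\le\frac14.
$$

By Pinsker's inequality, the total variation distance is below $1/2$. In each stratum the plan thus makes the wrong decision with average probability at least $1/4$. Its average regret is at least $M\gamma/8$.

***Step 2: Persistent error.*** This is the two-point construction of Opocher (2026). Let $b=\min\{\beta,1/2\}$, and take two equally likely types with $U\equiv b$ and $U\equiv-b$. Each constant sequence of measurements $z\in(-b,b)$ arises from both signs of $A$, each with density $1/4$. Any rule errs with probability at least $b/2$. Apply Lemma A4 with $\alpha=0$.

***Step 3: Noise in the roll-out.*** Set

$$
\gamma=\tfrac1{32}\min\{1,\lambda^2/t'\},\qquad L=\lfloor\log_4(1/(4\gamma))\rfloor\ge1,\qquad \alpha=\frac{L\gamma}{32t'}.
$$

For $L<j\le2L$, let $d_j=2^{-j}$, $f_j=\gamma2^j$, and $p_j=\alpha/f_j$. Note that $p_j=L2^{-j}/(32t')<1$. Type $j$ has error $d_j$ with probability $1-p_j$, and error $-d_j(1-p_j)/p_j$ otherwise. The remaining type is noiseless and has probability $f_0\ge1-2\gamma4^L\ge1/2$.

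All errors have mean zero. Their average variance is at most

$$
\sum_jf_jd_j^2/p_j=L\gamma^2/\alpha=32t'\gamma\le\lambda^2.
$$

Fix a deterministic rule. Let $N(z)$ be the number of measurements it takes when they all equal $z$. For $z\in(d_j/2,d_j)$, consider two people. One is noiseless with $A=z>0$, and has density at least $1/4$. The other has type $j$ and $A=z-d_j<0$, and has density $f_j/2$. There are three cases.

- If $N(z)>1/(2p_j)$, the first contributes density at least $\alpha/(8p_j)=f_j/8$ to $\alpha\mathbb EN$.
- If $N(z)\le1/(2p_j)$ and the rule does not treat, the first contributes error density at least $1/4\ge f_j/8$.
- If $N(z)\le1/(2p_j)$ and the rule treats, the second contributes error density at least $(f_j/2)(1-p_j)^{N(z)}\ge f_j/4$.

Integrating over these disjoint intervals,

$$
\mathbb P(\text{wrong sign})+\alpha\mathbb EN\ge\sum_j\frac{d_j}2\cdot\frac{f_j}8=\frac{L\gamma}{16}.
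$$

Lemma A4 gives $V\ge ML\gamma/32\ge cM\psi(\lambda^2/t')$.

***Step 4: Noise in the experiment.*** Let $y=v\lambda^2/(nt)$ and $q=\lceil4\min\{y,1\}^{-1/3}\rceil$. Split $[-1,1]$ into consecutive equal intervals $I_0,\dots,I_q$. Put $\phi_0=0$ and $\phi_j=\mathbf 1_{I_j}-\mathbf 1_{I_{j-1}}$.

Use the sign model with $X$ uniform on $[0,v)$ and independent $N(0,\lambda^2)$ errors. In stratum $x$, let $\mathbb E[S\mid X,A]=\phi_{j_x}(A)/2$. Draw the indices $j_x$ independently: zero with probability $1/2$, and otherwise uniform on $\{1,\dots,q\}$.

Given the experimental record, let $g_{x,j}$ be the probability of treating a new person in stratum $x$ with $A\in I_j$. It is the same function of the record for all values of the indices. The oracle can put its threshold at the left end of $I_{j_x}$, so

$$
R\ge\frac M{2(q+1)v}\sum_{x:\,j_x\ne0}\big(1-\mathbb E[g_{x,j_x}-g_{x,j_x-1}]\big). \tag{A7}
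$$

Fix $x$, the other strata's indices, and $j\ge1$. Let $\mathbb P_0$ and $\mathbb P_j$ correspond to $j_x=0$ and $j_x=j$. Call a unit *critical* if it lies in stratum $x$ and $A_i\in I_{j-1}\cup I_j$. For such a unit, write $A_i=\bar A_i+\xi_i/(q+1)$ with $\xi_i=\phi_j(A_i)$.

Reveal everything about the noncritical units, and $(X_i,D_i,S_i,\bar A_i)$ for the critical ones. This information has the same law under $\mathbb P_0$ and $\mathbb P_j$. Given it, the $\xi_i$ are independent and uniform under $\mathbb P_0$. Under $\mathbb P_j$ they have relative density $\prod_i(1+S_i\xi_i/2)$.

Apply Lemma A3 under $\mathbb P_0$ with $\eta=1/((q+1)\lambda)$. The likelihood ratio of the final record is $\prod_i(1+S_i\mu_i/2)$. We have $\mathbb E_0\sum_iS_i\mu_i=0$, and $-\log(1+a)\le-a+a^2$ for $|a|\le1/2$. Hence

$$
\mathrm{KL}(\mathbb P_0\|\mathbb P_j)\le\tfrac14\mathbb E_0\sum_i\mu_i^2\le\tfrac12\eta^2\,\mathbb E_0T_{x,j},
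$$

where $T_{x,j}$ counts the measurements of critical units.

Let $T_x$ count all measurements in stratum $x$. Then $\sum_jT_{x,j}\le2T_x$. Since $j_x=0$ has prior probability $1/2$, also $\sum_x\mathbb E[T_x\mid j_x=0]\le2nt$. Averaged over $x$, $j$, and the other indices, the divergence is at most

$$
\frac{2\eta^2nt}{vq}\le\frac2{yq^3}\le\frac1{32}.
$$

So the average total variation distance is at most $1/8$.

Under $\mathbb P_0$, the average of $g_{x,j}-g_{x,j-1}$ over $j$ telescopes to at most $1/q\le1/4$. The average of $\mathbb E_j[g_{x,j}-g_{x,j-1}]$ is therefore at most $1/4+2/8=1/2$. By (A7), the average regret is at least $M/(8(q+1))\ge cM\min\{1,y^{1/3}\}$. ∎

**Proof of Theorem 3.** Assume $y=v\lambda^2/(nt)>0$, and set

$$
q=\lceil2^{12}\psi(y)^{-1/3}\rceil,\qquad \ell=vq^3,\qquad m=\frac{vq\log q}{32},\qquad \eta=\frac1{q\lambda}.
$$

For $y<1$, the inequality $\psi(y)\le2\sqrt y$ gives $\log q\ge\frac16\log(\mathrm e/y)$. Hence $q^3\log q\ge64/y$, which is also clear for $y\ge1$. Equivalently,

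$$
2\eta^2nt\le m. \tag{A8}
$$

***Step 1: The policy class.*** Let $X$ be uniform on $\{1,\dots,\ell\}$, and let $A$ be independent and uniform on $[-2,2]$. Split this interval into $q$ equal cells. Split cell $j$ into a left half $I_{j,-1}$ and a right half $I_{j,1}$.

A codeword $\theta=(j_x,\nu_x)_{x\le\ell}$ selects one half-cell for each $x$. Its score is

$$
s_\theta(x,a)=\frac3{4q}-\big|a-\text{midpoint of }I_{j_x,\nu_x}\big|.
$$

The rule treats the middle three quarters of the selected half-cell. The score is 1-Lipschitz. The margin condition holds because $\{|s_\theta|<u\}$ has length at most $4u$ and $A$ has density $1/4$.

Let $\Omega=\{1,\dots,\ell\}\times\{1,\dots,q\}$. For $\mu,g\in[-1,1]^\Omega$, define

$$
L_\theta(\mu)=\prod_x(1+\nu_x\mu_{x,j_x}),\qquad c_\theta(g)=\frac1\ell\sum_x\nu_xg_{x,j_x},\qquad F_\theta=L_\theta(\mu)\,(1-c_\theta(g))\ge0.
$$

Let $\Theta$ be a list of $N_\Theta=\lfloor2^{14}v^2q^{7+v/4}\rfloor$ independent uniform codewords. I claim that, with positive probability, both of the following hold:

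- (a) The rules have VC-dimension at most $v$.
- (b) $N_\Theta^{-1}\sum_{\theta\in\Theta}F_\theta\ge3/4$ for all $g$ and all $\mu$ with $\|\mu\|_2^2\le8m$.

***Step 2: Proof of (a).*** The treated intervals of different half-cells are disjoint. A shattered set of $v+1$ points must therefore lie in $v+1$ such intervals with distinct values of $x$. There are at most $(2q\ell)^{v+1}$ choices of these intervals.

Each of the $v+1$ subsets of size $v$ must be picked out by a different codeword. A random codeword covers a given such subset with probability $(2q)^{-v}$. So (a) fails with probability at most

$$
\big(2q\ell N_\Theta(2q)^{-v}\big)^{v+1}\le\big(2^{15}v^32^{-v}q^{11-3v/4}\big)^{v+1}\le2^{-17},
$$

using $v\ge16$ and $q\ge2^{12}$.

***Step 3: Proof of (b).*** Fix $\mu$ and $g$ with $\|\mu\|_2^2\le8m$. For one random codeword, independence across $x$ gives

$$
\mathbb EF_\theta=1-\frac{\langle\mu,g\rangle}{q\ell}\ge1-\sqrt{\frac{8m}{q\ell}}\ge\frac78,
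$$

$$
\mathbb EF_\theta^2\le4\prod_x\Big(1+\frac1q\sum_j\mu_{x,j}^2\Big)\le4\mathrm e^{8m/q}=4q^{v/4}.
$$

The mean of $N_\Theta$ i.i.d. nonnegative variables $F$ falls $a$ below its expectation with probability at most $\exp(-N_\Theta a^2/(2\mathbb EF^2))$. This is Chernoff's bound with $\mathrm e^{-u}\le1-u+u^2/2$ for $u\ge0$. For $a=1/16$, the probability is at most $\exp(-7v^2q^7)$.

Each $F_\theta$ is Lipschitz in $(\mu,g)$ for the supremum norm, with constant $(\ell+1)2^\ell\le4^\ell$. Round all coordinates toward zero to multiples of $4^{-\ell-2}$. This preserves the constraint on $\mu$ and changes $F_\theta$ by at most $1/16$. The grid has at most $(4^{\ell+3})^{2q\ell}\le\exp(6v^2q^7)$ points. By a union bound, (b) fails with probability at most $\exp(-v^2q^7)$.

Fix a list satisfying (a) and (b).

***Step 4: The distributions.*** For $\xi\in\{-1,1\}^\Omega$, use the sign model with $S=\nu\xi_{x,j}$ when $X=x$ and $A\in I_{j,\nu}$. Errors are independent $N(0,\lambda^2)$. Under $\mathbb P_0$, the vector $\xi$ is uniform. Under $\mathbb P_\theta$, it is uniform subject to $\xi_{x,j_x}=\nu_x$ for all $x$.

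For a unit with $A_i\in I_{j,\nu}$, put $\omega_i=(X_i,j)$ and $\bar A_i=A_i-\nu/q$. Reveal all $(X_i,D_i,S_i,\bar A_i)$. These determine the $\omega_i$, and their law does not depend on $\xi$. A measurement of unit $i$ is then equivalent to

$$
S_i(Z-\bar A_i)/\lambda\sim N(\eta\xi_{\omega_i},1).
$$

Let $\mu$ be the posterior mean of $\xi$ under $\mathbb P_0$. By Lemma A3 and (A8), $\mathbb E_0\|\mu\|_2^2\le m$. The prior under $\mathbb P_\theta$ has density $\prod_x(1+\nu_x\xi_{x,j_x})$ relative to the uniform prior. Since the posterior is a product, the record has likelihood ratio $d\mathbb P_\theta/d\mathbb P_0=L_\theta(\mu)$.

***Step 5: The regret.*** Given the record, let $g_{x,j}$ be the plan's treatment probability on $\{x\}\times I_{j,1}$ minus that on $\{x\}\times I_{j,-1}$. Measure welfare relative to treating nobody, in units of $M/(2q)$. Under $\mathbb P_\theta$, the rule $G_\theta$ gains $3/4$. The plan gains

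$$
\frac1\ell\sum_\omega\xi_\omega g_\omega=c_\theta(g)+\frac1\ell\sum_x\sum_{j\ne j_x}\xi_{x,j}g_{x,j}.
$$

For the last term, apply Lemma A3 under $\mathbb P_\theta$ to the unconstrained signs. By Cauchy–Schwarz, its expectation is at most $\sqrt{q\ell m}/\ell\le1/8$.

For the first term, property (b) and Markov's inequality give

$$
\frac1{N_\Theta}\sum_\theta\mathbb E_\theta[1-c_\theta(g)]=\mathbb E_0\Big[\frac1{N_\Theta}\sum_\theta F_\theta\Big]\ge\frac34\,\mathbb P_0(\|\mu\|_2^2\le8m)\ge\frac{21}{32}>\frac58.
$$

The plan's average gain is thus at most $3/8+1/8=1/2$. Its average regret is at least $M/(8q)\ge cM\psi(y)^{1/3}$. ∎

### A.3 Remaining Proofs

**Proof of Proposition 1.** For the upper bound, maximize $\mathbb E_n[\Gamma_iG_\theta(X_i,\hat A_i(t))]$ and apply the resulting rule to $\hat A(t)$. Inequality (A1) and Lemma A2 with $\gamma=1$ give the claim.

For the lower bound, Theorem 2 supplies the first two terms. For the third, use the sign model with $S=\operatorname{sign}A$ and $N(0,\lambda^2)$ errors. Fix $0<d\le1$. On the event $\{|A|<d\}$, which has probability $d$, reveal that event and $A-Sd/2$. The sign $S$ remains uniform, and Lemma A3 applies with $\eta=d/(2\lambda)$. The conditional error probability is at least $(1-|\mu|)/2$. By Cauchy–Schwarz, every plan satisfies

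$$
R\ge\frac M2\Big(d-\sqrt{\frac{d^3\,\mathbb E[N\mathbf 1\{|A|<d\}]}{2\lambda^2}}\Big). \tag{A9}
$$

For a uniform plan, the expectation equals $dt$. Taking $d=\min\{1,\lambda/\sqrt t\}$ gives $R\ge Md/7$. ∎

**Proof of Proposition 2.** For the upper bound, use $\delta=\beta+300\lambda^2/t'$. Keep $r_0=h=\lambda^2/\delta$, and set $r_j=\delta_j^{3/2}\delta^{-1/2}$ for $j\ge1$, where $\delta_j=\lambda2^{-j}$. We still have $r_j\ge\delta_j$ for $j<K$, so (A4)–(A6) remain valid.

Put $a_j=(\delta/\delta_j)^{1/2}$, so that $\sum_{j<K}a_j<3.5$. For $j\ge1$, the bound (A5) is at most $\delta_j^4/(3r_j^3)=\delta a_j/3$. Hence $II\le5\delta$ as before. Also $4^jr_j=ha_j$, so (A6) gives $\mathbb EN\le1+144h\le t'$.

Among the lower bounds, only Step 3 of Theorem 2 leaves the restricted class. Replace it by (A9), with $\mathbb EN\le t'$ and $d=\min\{1,\lambda^2/t'\}$. This gives $R\ge Md/7$. ∎

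**Proof of Corollary 1.** For all $a,y\ge0$,

$$
\psi(ay)\le3\max\{\sqrt a,\psi(y)\}^3. \tag{A10}
$$

This is trivial unless $a,y\in(0,1)$. If $a\ge y^2$, then $\log(\mathrm e/(ay))\le3\log(\mathrm e/y)$, so $\psi(ay)\le3a\psi(y)$. If $a<y^2$, then $\psi(ay)\le\psi(y^3)\le3\psi(y)^3$.

With $a=v/n$ and $y=\lambda^2/t$, inequality (A10) absorbs the third term of (3) into the first and fourth. The lower bound follows from Theorem 2. ∎

**Proof of Proposition 3.** Write $r=r(B_0)$, and note that $0<z<1$.

For part 1, we have $u(c_n+c_tt^*)\le2r^2\le1/2$. Hence $n^*\ge1$ and $v/(kn^*)\le4r^2$. Moreover, $\lambda^2/t^*\le z/\psi(z)^{2/3}\in[z,1]$, so

$$
\psi(\lambda^2/t^*)\le\frac{z\log(\mathrm e/z)}{\psi(z)^{2/3}}=\psi(z)^{1/3}.
$$

Theorem 1 and (A10) give the claim.

For part 2, feasibility implies $v/(kn)\ge u(c_n+c_tt)$. Put $a=uc_tt$ and $y=\lambda^2/t$, so that $ay=z$. Theorem 2 and (A10) give $V(n,t,t)\ge cMr$. Proposition 1 and $\sqrt a+\sqrt y\ge2z^{1/4}$ give the bound for uniform plans. ∎
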